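\documentclass{article}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\FM}{{\rm FastMix}}
\def\eps{\varepsilon}
\def\BE{\mathbb{E}}\def\BR{\mathbb{R}}
\def\fO{\mathcal{O}}\def\fP{\mathcal{P}}
\def\fX{\mathcal{X}}\def\fY{\mathcal{Y}}\def\fZ{\mathcal{Z}}
\def\va{\mathbf{a}}\def\vb{\mathbf{b}}\def\vg{\mathbf{g}}\def\vh{\mathbf{h}}
\def\vq{\mathbf{q}}\def\vs{\mathbf{s}}\def\vu{\mathbf{u}}\def\vv{\mathbf{v}}
\def\vw{\mathbf{w}}\def\vz{\mathbf{z}}\def\hs{\hat{\mathbf{s}}}

\title{A Short Analysis of the Decentralized Stochastic\\ Variance Reduced Extragradient Method}
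\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the multi-consensus stochastic variance reduced extragradient method (MC-SVRE) of Luo and Ye, which solves convex-concave minimax problems on a network of agents holding $n$ component functions each. We give a short, self-contained proof of its main guarantee: for a strongly-convex-strongly-concave objective with condition number $\kappa$, an expected number of $\fO((n+\kappa\sqrt n)\log(1/\eps))$ stochastic first-order oracle (SFO) calls per agent yields accuracy $\eps$. The proof covers the original assumptions, parameter values and communication bound. It rests on one inequality for the stacked local iterates, which also gives the constrained result, the $\fO(n+\sqrt nL/\eps)$ bound for $L$-smooth convex-concave problems, and the results for the deterministic variant. In the constrained strongly-convex-strongly-concave case it removes a factor $\log(1/\eps)$ from the communication bound.
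\end{abstract}

\section{Introduction}

Minimax problems with a finite-sum objective arise in robust learning, AUC maximization and policy evaluation. When the data are spread over a network without a central server, one would like every agent to work with single samples and to talk only to its neighbors. \citet{luo2022} achieved this with MC-SVRE, which adds gradient tracking and repeated gossip to variance reduced extragradient \cite{alacaoglu2022}. Their main theorem says that MC-SVRE has the linear rate of the single machine method, even if the local functions are not convex-concave.

The original proof follows the network average of the iterates. It bounds five consensus errors in separate lemmas, collects them in a $3\times3$ matrix recursion, and couples this recursion to the average through tuned weights. Averaging does not commute with projection, so constraints require a second argument. That argument has first-order error terms, which are controlled by an induction, by gradient bounds, and by a number of gossip steps that grows with the accuracy. Both arguments are then repeated for the deterministic variant MC-EG.

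In this paper, we replace these arguments by a single inequality (Lemma~\ref{lem:main}). It comes from two observations.
\begin{itemize}
\item The extragradient inequality can be applied to the stacked local iterates \emph{before they are mixed}. These points are exact projections, so constraints cause no error terms.
\item A mixing step that shrinks disagreement by a factor $\rho$ lets us weight squared disagreement by $\rho^{-2}$ in the Lyapunov function at no cost. The surplus weight pays for the inexact averaging, and the consensus errors need no recursion of their own.
\end{itemize}
The complexity bounds of all six theorems in \cite{luo2022} follow from this inequality in a few lines each. We also prove the gossip estimate that we need, so no lemma is imported.

\paragraph{Paper Organization}
Section~\ref{sec:setting} fixes the assumptions and notation, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:svre} states the one-step inequality and the theorems for MC-SVRE. Section~\ref{sec:eg} treats MC-EG, and Section~\ref{sec:conclusion} concludes. The appendix contains the complete proofs.

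\section{Problem Setting and Preliminaries}\label{sec:setting}

A network of $m\ge2$ agents has to solve
\begin{align*}
\min_{x\in\fX}\max_{y\in\fY} f(x,y)\triangleq\frac1m\sum_{i=1}^m f_i(x,y),
\qquad f_i(x,y)\triangleq\frac1n\sum_{j=1}^n f_{i,j}(x,y),
\end{align*}
where only agent $i$ has access to $f_{i,1},\dots,f_{i,n}$. We write $z=[x;y]\in\BR^d$ and $\fZ=\fX\times\fY$, and we let $\fP$ be the Euclidean projection onto $\fZ$. The gradient operator of $f$ is $g=[\nabla_xf;-\nabla_yf]$, and $g_i$, $g_{i,j}$ are defined in the same way. One SFO call evaluates one $g_{i,j}$ at one point. The next two assumptions are in force throughout.

\begin{asm}\label{asm:smooth}
Every $g_{i,j}$ is $L$-Lipschitz on $\BR^d$.
\end{asm}

\begin{asm}\label{asm:W}
One communication round is one multiplication by a symmetric matrix $W\in\BR^{m\times m}$ with $0\preceq W\preceq I$ and ${\rm null}(I-W)={\rm span}(\mathbf 1)$.
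\end{asm}

Let $\lambda_2$ be the second largest eigenvalue of $W$ and let $\chi=1/(1-\lambda_2)$. We treat the same three cases as \cite{luo2022}:
\begin{enumerate}
\item[(a)] $f-\frac\mu2\Norm{x}^2+\frac\mu2\Norm{y}^2$ is convex-concave for some $\mu>0$, and $\fZ=\BR^d$;
\item[(b)] $f$ is as in (a), and $\fZ$ is convex and compact;
\item[(c)] $f$ is convex-concave, and $\fZ$ is convex and compact with diameter $D$.
\end{enumerate}
In each case we fix a saddle point $z^*=[x^*;y^*]$. Given the target accuracy $\eps>0$, we define
\begin{align*}
\kappa= L/\mu \quad\text{in cases (a) and (b)},\qquad
\kappa=\max\{1,\,2LD^2/\eps\}\quad\text{in case (c)},
\end{align*}
so that $\kappa\ge1$ always.

Bold letters denote aggregate variables $\vq\in\BR^{m\times d}$, whose row $\vq(i)$ belongs to agent $i$. We use the \emph{normalized} inner product
\begin{align*}
\inner{\vq}{\vq'}=\frac1m\sum_{i=1}^m\inner{\vq(i)}{\vq'(i)}
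\end{align*}
and its norm. A vector of $\BR^d$ is identified with the aggregate variable that repeats it in every row, which preserves norms. We write $\bar q$ for the mean of the rows of $\vq$ and $\Pi\vq=\vq-\bar q$ for the disagreement. The map $\Pi$ is an orthogonal projection, and
\begin{align}\label{eq:pyth}
\Norm{\vq-z}^2=\Norm{\bar q-z}^2+\Norm{\Pi\vq}^2\qquad\text{for all } z\in\BR^d.
\end{align}
The projection $\fP$ acts row by row, and $\vg(\vq)$ has rows $g_i(\vq(i))$. Thus $\fP$ is nonexpansive and $\vg$ is $L$-Lipschitz.

The accelerated gossip step \cite{liu2011} used in \cite{luo2022} is $\FM(\vq,K)=\vq^{(K)}$, where
\begin{align*}
\vq^{(-1)}=\vq^{(0)}=\vq,\qquad
\vq^{(k+1)}=(1+\beta)W\vq^{(k)}-\beta\vq^{(k-1)},\qquad
\beta=\frac{1-\sqrt{1-\lambda_2^2}}{1+\sqrt{1-\lambda_2^2}}.
\end{align*}

\begin{lem}\label{lem:FM}
The map $\FM(\cdot,K)$ is linear and preserves the mean. With $\tau=K/\sqrt\chi$, it satisfies\footnote{Lemma 2.1 of \cite{luo2022} quotes the factor $(1-\chi^{-1/2})^K$. This is slightly too strong: for $K=1$ and $\chi>4$, the factor on the second eigenvector of $W$ is at least $1-2/\chi>1-\chi^{-1/2}$. A bound with a constant prefactor, for another value of $\beta$, appears in \cite[Proposition 1]{ye2023}.}
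\begin{align*}
\Norm{\Pi\,\FM(\vq,K)}\le(\sqrt2+\tau)e^{-\tau}\Norm{\Pi\vq}\le2e^{-\tau/2}\Norm{\Pi\vq}.
\end{align*}
\end{lem}

For the initial point $z_0\in\fZ$ we put $G=\Norm{\Pi\vg(z_0)}$. All parameters below are explicit. The $\fO(\cdot)$ summaries treat $\Norm{z_0-z^*}$, $D$ and $G/L$ as constants and take $\eps$ to be small.

\section{Related Work}\label{sec:related}

On a single machine, \citet{alacaoglu2022} equipped the extragradient method \cite{korpelevich1977} with a snapshot $w_t$ that is refreshed with probability $p$. Their iteration is
\begin{align*}
\begin{cases}
z'_t=(1-p)z_t+pw_t,\\
z_{t+1/2}=\fP(z'_t-\eta g(w_t)),\\
z_{t+1}=\fP\big(z'_t-\eta(g(w_t)+g_j(z_{t+1/2})-g_j(w_t))\big),
\end{cases}
\end{align*}
where $g_j$ is a random component. They analyzed it through $(1-p)\Norm{z_t-z^*}^2+\Norm{w_t-z^*}^2$. Our Lyapunov function is theirs in a different norm, plus one term for the gradient tracker. The two-projection inequality that we start from is the Euclidean form of a lemma of \citet{nemirovski2004}. Recently, \citet[Lemma 24]{peng2026} gave a self-contained linear rate for the unconstrained single machine iteration, of the same form as our Lemma~\ref{lem:contract}.

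The combination of gradient tracking \cite{nedic2017,qu2017} and multi-consensus in MC-SVRE follows the minimization methods of \citet{ye2023,ye2020pmgt}. For composite minimization, those papers already use a number of gossip steps that does not depend on $\eps$. Measuring stacked iterates in a network-dependent norm is familiar from the analyses of EXTRA \cite{shi2015} and NIDS \cite{li2019}, which assume convex local functions. From \citet{luo2022}, the closest work, we keep the idea of spending the negative terms of the extragradient inequality on network errors.

Other algorithms have since improved on the complexity of MC-SVRE. \citet{kovalev2022} obtained optimal bounds with a primal-dual method, under the additional assumption that every local operator is strongly monotone. \citet{chen2025} obtained near-optimal bounds, in terms of global smoothness parameters, for an optimistic gradient method with random batch sizes. We do not improve on these results. Our subject is the proof of the theorems on MC-SVRE, for which the original argument is the only earlier one that we know.

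\section{Multi-Consensus Stochastic Variance Reduced Extragradient}\label{sec:svre}

Algorithm~\ref{alg:svre} with $p=1/(2n)$ is MC-SVRE.\footnote{The pseudocode in \cite{luo2022} lists the update of $\vs_t$ twice and initializes an auxiliary variable $\vv_0$ with a mixed gradient. We state the recursion that the proofs in \cite{luo2022} analyze, namely $\vv_t=\vg(\vw_t)$ together with line 9 of Algorithm~\ref{alg:svre}.} We have given names, $\va_t$ and $\vb_t$, to the two projected points before mixing. All random draws are independent, and $\BE_t$ denotes the expectation conditioned on the draws before iteration $t$.

\begin{algorithm}[t]
\caption{MC-SVRE \cite{luo2022}}\label{alg:svre}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\vw_0=\vz_0=z_0$ and $\vs_0=\FM(\vg(\vz_0),K_0)$
\FOR{$t=0,1,\dots,T-1$}
\STATE $\vz'_t=(1-p)\vz_t+p\vw_t$
\STATE $\va_t=\fP(\vz'_t-\eta\vs_t)$ and $\vz_{t+1/2}=\FM(\va_t,K)$
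\STATE each agent $i$ draws $j_i\in\{1,\dots,n\}$ uniformly and sets $\vh_t(i)=g_{i,j_i}(\vz_{t+1/2}(i))-g_{i,j_i}(\vw_t(i))$
\STATE $\vs_{t+1/2}=\FM(\vs_t+\vh_t,K)$
\STATE $\vb_t=\fP(\vz'_t-\eta\vs_{t+1/2})$ and $\vz_{t+1}=\FM(\vb_t,K)$
\STATE $\vw_{t+1}=\vz_{t+1}$ with probability $p$, and $\vw_{t+1}=\vw_t$ otherwise
\STATE $\vs_{t+1}=\FM(\vs_t+\vg(\vw_{t+1})-\vg(\vw_t),K)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The counts $K$, $K_0$ and $T$ are nonnegative integers. In all three cases we take
\begin{align}\label{eq:param}
\eta=\frac1{6\sqrt nL},\qquad \frac1{2n}\le p\le1,\qquad
K\ge\frac{\sqrt\chi}2\log\max\left\{625,\frac{128\kappa}{\sqrt n}\right\}.
\end{align}
Since $(\sqrt2+\log25)/25<1/5$, the two bounds of Lemma~\ref{lem:FM} show that $M=\FM(\cdot,K)$ satisfies
\begin{align}\label{eq:rho}
\Norm{\Pi M\vq}\le\rho\Norm{\Pi\vq},\qquad\text{where}\quad
\rho\triangleq\min\left\{\frac15,\Big(\frac{\sqrt n}{8\kappa}\Big)^{1/4}\right\}.
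\end{align}
Let $c=\rho^{-2}-1\ge24$. We measure the distance to the solution by
\begin{align*}
N(\vq)\triangleq\Norm{\vq-z^*}^2+c\Norm{\Pi\vq}^2=\Norm{\bar q-z^*}^2+\rho^{-2}\Norm{\Pi\vq}^2.
\end{align*}
By (\ref{eq:pyth}) and (\ref{eq:rho}), the extra weight costs nothing after a mixing step:
\begin{align}\label{eq:free}
N(M\vq)\le\Norm{\vq-z^*}^2.
\end{align}
The Lyapunov function and the quantity that measures its decrease are
\begin{align*}
V_t&=(1-p)N(\vz_t)+N(\vw_t)+c\eta^2\Norm{\Pi\vs_t}^2,\\
\delta_t&=(1-p)\big(\Norm{\vz_t-\va_t}^2+c\Norm{\Pi\vz_t}^2\big)
+p\big(\Norm{\vw_t-\va_t}^2+c\Norm{\Pi\vw_t}^2\big)+c\eta^2\Norm{\Pi\vs_t}^2.
\end{align*}
The following lemma is the core of the paper. Its proof uses neither convexity of $f$ nor boundedness of $\fZ$.

\begin{lem}\label{lem:main}
Algorithm~\ref{alg:svre} with parameters (\ref{eq:param}) satisfies
\begin{align*}
\BE_t[V_{t+1}]\le V_t-\frac{\delta_t}2-2\eta\inner{g(\bar z_{t+1/2})}{\bar z_{t+1/2}-z^*}
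+\frac{\eta L}\kappa\Norm{\bar z_{t+1/2}-z^*}^2.
\end{align*}
\end{lem}

Table~\ref{table} compares its consequences with the original bounds.

\begin{table}[t]
\centering
\caption{Complexities of MC-SVRE. The SFO bounds are the same in both analyses.}\label{table}
\vskip0.15cm
{\footnotesize
\begin{tabular}{cccc}
\toprule
Case & SFO calls & Communication in \cite{luo2022} & Communication in this paper\\
\midrule
(a) & $\fO\big((n+\kappa\sqrt n)\log\frac1\eps\big)$
& $\fO\big((n+\kappa\sqrt n)\sqrt\chi\log(\kappa n)\log\frac1\eps\big)$
& $\fO\big((n+\kappa\sqrt n)\sqrt\chi\log(2+\frac\kappa{\sqrt n})\log\frac1\eps\big)$\\\addlinespace
(b) & $\fO\big((n+\kappa\sqrt n)\log\frac1\eps\big)$
& $\fO\big((n+\kappa\sqrt n)\sqrt\chi\log\frac{\kappa n}\eps\log\frac1\eps\big)$
& $\fO\big((n+\kappa\sqrt n)\sqrt\chi\log(2+\frac\kappa{\sqrt n})\log\frac1\eps\big)$\\\addlinespace
(c) & $\fO\big(n+\frac{\sqrt nL}\eps\big)$
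& $\fO\big(\frac{\sqrt{n\chi}L}\eps\log\frac{nL}\eps\big)$
& $\fO\big(\frac{\sqrt{n\chi}L}\eps\log(2+\frac L{\sqrt n\eps})\big)$\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Unconstrained Case}

Under strong convexity and concavity, Lemma~\ref{lem:main} says that $V_t$ drops in expectation by at least $\delta_t/2+\eta\mu\Norm{\bar z_{t+1/2}-z^*}^2$. The triangle inequality shows that this is at least a fixed fraction of $V_t$.

\begin{lem}\label{lem:contract}
In cases (a) and (b), Algorithm~\ref{alg:svre} with parameters (\ref{eq:param}) satisfies
\begin{align*}
\BE_t[V_{t+1}]\le\left(1-\frac1{4(n+4\kappa\sqrt n)}\right)V_t.
\end{align*}
\end{lem}

Iterating this bound gives the main theorem.

\begin{thm}\label{thm:a}
In case (a), run Algorithm~\ref{alg:svre} with parameters (\ref{eq:param}),
\begin{align*}
T\ge4(n+4\kappa\sqrt n)\log\frac{2\Norm{z_0-z^*}^2+\eps}\eps
\qquad\text{and}\qquad
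K_0\ge\sqrt\chi\log\frac{3\sqrt\kappa\,G^2}{nL^2\eps}.
\end{align*}
Then
\begin{align*}
\BE\Norm{\bar z_T-z^*}^2+\BE\Norm{\Pi\vz_T}^2\le\eps.
\end{align*}
With $p=1/(2n)$ and the smallest admissible $K$, $K_0$ and $T$, the expected number of SFO calls per agent is $\fO((n+\kappa\sqrt n)\log(1/\eps))$, and the number of communication rounds is $\fO((n+\kappa\sqrt n)\sqrt\chi\log(2+\kappa/\sqrt n)\log(1/\eps))$.
\end{thm}

\begin{remark}
Theorem 4.1 of \cite{luo2022} assumes $n\ge2$ and uses the same $\eta$ and $p$. In our notation, its values of $K$, $K_0$ and $T$ are obtained by rounding up
\begin{align*}
\frac{\sqrt\chi}2\log\big(192\kappa n^{3/2}+48n\big),\qquad
\sqrt\chi\log\frac{10\kappa G^2}{3\sqrt nL^2\eps},\qquad
6(n+4\kappa\sqrt n)\log\frac{6\Norm{z_0-z^*}^2+\eps}\eps.
\end{align*}
All three are admissible above, since $192\cdot2^{3/2}+96>625$. Hence we recover that theorem with its exact parameter values.
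\end{remark}

\subsection{Constrained Case}

Lemma~\ref{lem:contract} already allows constraints, so case (b) needs no further argument. In particular, $K$ does not depend on $\eps$ or on the diameter of $\fZ$.

\begin{thm}\label{thm:b}
Theorem~\ref{thm:a} holds without change in case (b).
\end{thm}

In case (c), we sum Lemma~\ref{lem:main} over the iterations.

\begin{thm}\label{thm:c}
In case (c), run Algorithm~\ref{alg:svre} with parameters (\ref{eq:param}),
\begin{align*}
T\ge\max\left\{1,\frac{12\sqrt nL\Norm{z_0-z^*}^2}\eps\right\}
\qquad\text{and}\qquad
K_0\ge\sqrt\chi\log\frac{36\sqrt\kappa\,G^2}{\sqrt nL\eps}.
\end{align*}
Then $[\hat x;\hat y]=\frac1T\sum_{t=0}^{T-1}\bar z_{t+1/2}$ satisfies $\BE[f(\hat x,y^*)-f(x^*,\hat y)]\le\eps$. With $p=1/(2n)$ and the smallest admissible $K$, $K_0$ and $T$, the expected number of SFO calls per agent is $\fO(n+\sqrt nL/\eps)$, and the number of communication rounds is $\fO((\sqrt{n\chi}L/\eps)\log(2+L/(\sqrt n\eps)))$.
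\end{thm}

\section{The Deterministic Algorithm}\label{sec:eg}

Regard each $f_i$ as a single component and take $p=1$. Then $\vz'_t=\vw_t=\vz_t$ and $\vh_t=\vg(\vz_{t+1/2})-\vg(\vz_t)$, so Algorithm~\ref{alg:svre} is exactly the method MC-EG of \cite{luo2022}, with $\eta=1/(6L)$. This choice is allowed by (\ref{eq:param}). We can therefore apply Theorems~\ref{thm:a}--\ref{thm:c} with $n$ replaced by $1$, and charge $n$ SFO calls for each evaluation of $g_i$. This gives the following result, which contains the complexity bounds of Theorems 5.1--5.3 in \cite{luo2022}.

\begin{thm}
In cases (a) and (b), MC-EG reaches $\Norm{\vz_T-z^*}^2\le\eps$ with $\fO(\kappa n\log(1/\eps))$ SFO calls per agent and $\fO(\kappa\sqrt\chi\log(2\kappa)\log(1/\eps))$ communication rounds. In case (c), it reaches $f(\hat x,y^*)-f(x^*,\hat y)\le\eps$ with $\fO(nL/\eps)$ SFO calls per agent and $\fO((\sqrt\chi L/\eps)\log(2+L/\eps))$ communication rounds.
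\end{thm}

\section{Conclusion}\label{sec:conclusion}

We have derived the guarantees of MC-SVRE and MC-EG from one extragradient inequality, applied before mixing and combined with a norm that puts extra weight on disagreement. The argument is the same with and without constraints, and it lowers the number of gossip steps that the theory requires. We do not know whether $K=\fO(\sqrt\chi)$ suffices for MC-SVRE when $\kappa$ is much larger than $\sqrt n$.

\newpage
\appendix

Appendix~\ref{app:useful} proves the standard facts that we use, including Lemma~\ref{lem:FM}. Appendix~\ref{app:main} contains the analysis of the algorithm.

\section{Some Useful Lemmas}\label{app:useful}

\begin{lem}[cf.\ \cite{nemirovski2004}]\label{lem:eg}
For any $\vz',\vs,\hs\in\BR^{m\times d}$, the points $\va=\fP(\vz'-\eta\vs)$ and $\vb=\fP(\vz'-\eta\hs)$ satisfy
\begin{align*}
\Norm{\vb-z^*}^2\le\Norm{\vz'-z^*}^2-\Norm{\vz'-\va}^2+\eta^2\Norm{\hs-\vs}^2-2\eta\inner{\hs}{\va-z^*}.
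\end{align*}
\end{lem}
\begin{proof}
The optimality conditions of the two projections, tested at $z^*$ and at $\vb$, give
\begin{align*}
\Norm{\vz'-\vb}^2+\Norm{\vb-z^*}^2-\Norm{\vz'-z^*}^2&=2\inner{\vz'-\vb}{z^*-\vb}\le2\eta\inner{\hs}{z^*-\vb},\\
\Norm{\vz'-\va}^2+\Norm{\va-\vb}^2-\Norm{\vz'-\vb}^2&=2\inner{\vz'-\va}{\vb-\va}\le2\eta\inner{\vs}{\vb-\va}.
\end{align*}
Add them and use $2\eta\inner{\hs-\vs}{\va-\vb}\le\eta^2\Norm{\hs-\vs}^2+\Norm{\va-\vb}^2$.
\end{proof}

\begin{lem}\label{lem:mono}
Let $z=[x;y]\in\fZ$. Then $\inner{g(z)}{z-z^*}\ge f(x,y^*)-f(x^*,y)$. In cases (a) and (b), we also have $\inner{g(z)}{z-z^*}\ge\mu\Norm{z-z^*}^2$.
\end{lem}
\begin{proof}
The gradient inequalities for $f(\cdot,y)$ and $-f(x,\cdot)$ add up to $\inner{g(z)}{z-z'}\ge f(x,y')-f(x',y)$ for every $z'=[x';y']$. This gives the first claim. Exchanging $z$ and $z'$ and adding shows that the gradient operator of any convex-concave function is monotone. In cases (a) and (b), the map $z\mapsto g(z)-\mu z$ is therefore monotone. The second claim now follows from the optimality condition $\inner{g(z^*)}{z-z^*}\ge0$.
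\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:FM}]
We have $\FM(\vq,K)=Q_K(W)\vq$, where $Q_{-1}=Q_0=1$ and $Q_{k+1}(\lambda)=(1+\beta)\lambda Q_k(\lambda)-\beta Q_{k-1}(\lambda)$. Since $Q_K(1)=1$, the mean is preserved. It remains to bound $|Q_K|$ on $[0,\lambda_2]$. If $\lambda_2=0$, then $Q_K(\lambda)=\lambda^K$ and the claim is clear. Otherwise let
\begin{align*}
r=\sqrt\beta=\frac{\lambda_2}{1+\sqrt{1-\lambda_2^2}}\le\frac{\lambda_2}{1+\sqrt{1-\lambda_2}}=1-\frac1{\sqrt\chi}.
\end{align*}
At $\lambda=\lambda_2\cos\phi$ with $0<\phi\le\pi/2$, the recursion reads $Q_{k+1}=2r\cos\phi\,Q_k-r^2Q_{k-1}$. Its solution is
\begin{align*}
Q_k=r^k\left(\frac{\cos((k+1/2)\phi)}{\cos(\phi/2)}+(1-r)\frac{\sin k\phi}{\sin\phi}\right),
\end{align*}
as one checks at $k=-1$ and $k=0$. Since $|\sin K\phi|\le K\sin\phi$, we get $|Q_K|\le(\sqrt2+K(1-r))e^{-K(1-r)}$, and this extends to $\phi=0$ by continuity. The first bound follows because $K(1-r)\ge\tau$ and $(\sqrt2+\tau)e^{-\tau}$ decreases in $\tau\ge0$. The second follows from $2+\tau\le2e^{\tau/2}$.
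\end{proof}

\section{The Proof Details for Section~\ref{sec:svre}}\label{app:main}

We drop the index $t$, mark the index $t+1$ by a superscript $+$, and write
\begin{align*}
\vu=\vz_{t+1/2}=M\va,\qquad \hs=\vs_{t+1/2}=M(\vs+\vh),\qquad R=\Norm{\bar a-z^*}.
\end{align*}
The variables $\va$ and $\vu$ are fixed under $\BE_t$. Moreover $\bar z_{t+1/2}=\bar a$, and this point lies in $\fZ$ by convexity. Since $M$ preserves the mean and $\rho\le1/5$, inequality (\ref{eq:rho}) implies
\begin{align}\label{eq:M}
\Norm{M\vq}\le\Norm{\vq}\qquad\text{and}\qquad\Norm{M\vq-\vq}\le1.2\Norm{\Pi\vq}.
\end{align}
We will also use $\eta L\le1/6$ and $\eta^2L^2\le p/18$, which follow from (\ref{eq:param}).

\subsection{The Proof of Lemma~\ref{lem:main}}

\begin{proof}
\emph{Step 1: the extragradient inequality.}
The snapshot rule gives
\begin{align}\label{eq:snap}
\BE_t[V^+]=\BE_t[N(\vz^+)]+(1-p)N(\vw)+c\eta^2\BE_t\Norm{\Pi\vs^+}^2.
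\end{align}
By (\ref{eq:free}) we have $N(\vz^+)\le\Norm{\vb-z^*}^2$, which we bound by Lemma~\ref{lem:eg}. The difference $\Norm{\vz'-z^*}^2-\Norm{\vz'-\va}^2$ appearing there is affine in $\vz'$, so it equals
\begin{align*}
(1-p)\big(\Norm{\vz-z^*}^2-\Norm{\vz-\va}^2\big)+p\big(\Norm{\vw-z^*}^2-\Norm{\vw-\va}^2\big)
=V-\delta-(1-p)N(\vw).
\end{align*}
Therefore
\begin{align}\label{eq:step1}
\BE_t[V^+]\le V-\delta+\BE_t\Big[\eta^2\Norm{\hs-\vs}^2+c\eta^2\Norm{\Pi\vs^+}^2-2\eta\inner{\hs}{\va-z^*}\Big].
\end{align}

\emph{Step 2: two quantities controlled by $\delta$.}
By (\ref{eq:pyth}) and nonexpansiveness, $\Norm{\Pi\va}\le\Norm{\va-\fP(\bar z'-\eta\bar s)}\le\Norm{\Pi(\vz'-\eta\vs)}$. The triangle and Cauchy--Schwarz inequalities then give
\begin{align}\label{eq:a}
\Norm{\Pi\va}\le(1-p)\Norm{\Pi\vz}+p\Norm{\Pi\vw}+\eta\Norm{\Pi\vs}
\le\sqrt{2\delta/c}\le1.5\rho\sqrt\delta\le0.3\sqrt\delta.
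\end{align}
The second quantity is $\sigma\triangleq\eta\Norm{\Pi\vs}+\eta L\Norm{\vu-\vw}$. By (\ref{eq:M}) we have $\Norm{\vu-\vw}\le\Norm{\va-\vw}+1.2\Norm{\Pi\va}$. Using Cauchy--Schwarz again, we get
\begin{align}\label{eq:sigma}
\sigma\le\big(\eta\Norm{\Pi\vs}+\eta L\Norm{\va-\vw}\big)+0.2\Norm{\Pi\va}
\le\left(\sqrt{\frac1{24}+\frac1{18}}+0.06\right)\sqrt\delta\le\frac38\sqrt\delta.
\end{align}

\emph{Step 3: the two squares in (\ref{eq:step1}).}
The bounds of this step hold for every outcome of the draws. From $\Norm{\vh}\le L\Norm{\vu-\vw}$, (\ref{eq:rho}) and (\ref{eq:M}), we obtain
\begin{align}\label{eq:hs}
\eta\Norm{\Pi\hs}\le\rho\sigma\qquad\text{and}\qquad
\eta\Norm{\hs-\vs}\le\eta\Norm{M\vs-\vs}+\eta\Norm{M\vh}\le1.2\sigma.
\end{align}
Hence $\Norm{\vz^+-\vu}\le\Norm{\vb-\va}\le\eta\Norm{\hs-\vs}\le1.2\sigma$. Since $\vw^+$ is either $\vw$ or $\vz^+$, we have $\Norm{\vw^+-\vw}\le\Norm{\vu-\vw}+1.2\sigma$, and so
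\begin{align*}
\eta\Norm{\Pi\vs^+}\le\rho\big(\eta\Norm{\Pi\vs}+\eta L\Norm{\vw^+-\vw}\big)\le\rho(\sigma+1.2\eta L\sigma)\le1.2\rho\sigma.
\end{align*}
Because $c\rho^2\le1$, the two squares add up to at most $2.88\sigma^2\le0.405\delta$.

\emph{Step 4: the inner product in (\ref{eq:step1}).}
We split it as $\inner{\hs}{\va-z^*}=\inner{\Pi\hs}{\Pi\va}+\inner{\bar s_{t+1/2}}{\bar a-z^*}$. By (\ref{eq:a})--(\ref{eq:hs}), the first part satisfies
\begin{align*}
-2\eta\inner{\Pi\hs}{\Pi\va}\le2\rho\sigma\Norm{\Pi\va}\le0.045\delta.
\end{align*}
Mixing preserves means, so lines 1 and 9 of the algorithm show that $\vs$ and $\vg(\vw)$ always have the same mean. As $\BE_t[\vh]=\vg(\vu)-\vg(\vw)$, it follows that $\BE_t[\bar s_{t+1/2}]$ is the mean of $\vg(\vu)$. This differs from $g(\bar a)$, the mean of $\vg(\bar a)$, by at most $L\Norm{\vu-\bar a}\le L\rho\Norm{\Pi\va}\le1.5L\rho^2\sqrt\delta$. Thus
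\begin{align*}
-2\eta\BE_t\inner{\bar s_{t+1/2}}{\bar a-z^*}+2\eta\inner{g(\bar a)}{\bar a-z^*}
\le3\eta L\rho^2R\sqrt\delta
\le0.05\delta+45\eta^2L^2\rho^4R^2
\le0.05\delta+\frac{\eta L}\kappa R^2,
\end{align*}
where we used Young's inequality and $\eta L\rho^4\le1/(48\kappa)$.

Inserting Steps 3 and 4 into (\ref{eq:step1}) proves the lemma, since $0.405+0.045+0.05=1/2$.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:contract}}

\begin{proof}
Let $H=\delta/2+\eta\mu R^2$. Since $L/\kappa=\mu$, Lemmas~\ref{lem:main} and~\ref{lem:mono} give $\BE_t[V^+]\le V-H$. Now $\sqrt V$ is the Euclidean norm of the tuple
\begin{align*}
\Big(\sqrt{1-p}\,(\vz-z^*),\ \ \vw-z^*,\ \ \sqrt{(1-p)c}\,\Pi\vz,\ \ \sqrt c\,\Pi\vw,\ \ \sqrt c\,\eta\Pi\vs\Big).
\end{align*}
Replacing $z^*$ by $\va$ moves this tuple by at most $\sqrt2\Norm{\va-z^*}$, and the new tuple has squared norm at most $\delta/p\le2n\delta$. By (\ref{eq:a}), we have $\Norm{\va-z^*}\le0.3\sqrt\delta+R$. Hence $\sqrt V\le\sqrt2(\sqrt n+0.3)\sqrt\delta+\sqrt2R$, and Cauchy--Schwarz yields
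\[
V\le\Big(4(\sqrt n+0.3)^2+\frac2{\eta\mu}\Big)H
=\big(4n+2.4\sqrt n+0.36+12\kappa\sqrt n\big)H\le4(n+4\kappa\sqrt n)H.\qedhere
\]
\end{proof}

\subsection{The Proof of Theorems~\ref{thm:a} and~\ref{thm:b}}

\begin{proof}
We have $\Pi\vz_0=\Pi\vw_0=0$ and $c\le\rho^{-2}\le25\sqrt\kappa$. Lemma~\ref{lem:FM} gives $\Norm{\Pi\vs_0}^2\le4e^{-K_0/\sqrt\chi}G^2$, so
\begin{align}\label{eq:V0}
V_0\le2\Norm{z_0-z^*}^2+\frac{3\sqrt\kappa\,G^2}{nL^2}e^{-K_0/\sqrt\chi}.
\end{align}
The choice of $K_0$ makes the last term at most $\eps$. Also $\BE\Norm{\vz_T-z^*}^2\le\BE[V_T]$, by (\ref{eq:snap}) if $T\ge1$ and by $\vw_0=\vz_0$ if $T=0$. Now (\ref{eq:pyth}) and Lemma~\ref{lem:contract} give
\begin{align*}
\BE\Norm{\bar z_T-z^*}^2+\BE\Norm{\Pi\vz_T}^2
\le\exp\left(-\frac T{4(n+4\kappa\sqrt n)}\right)\big(2\Norm{z_0-z^*}^2+\eps\big)\le\eps.
\end{align*}
An agent recomputes $g_i$ only when the snapshot is refreshed, so it makes at most $n+(2+pn)T$ SFO calls in expectation. There are $K_0+4KT$ communication rounds. Substituting the parameters gives the stated complexities.
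\end{proof}

\subsection{The Proof of Theorem~\ref{thm:c}}

\begin{proof}
Inequality (\ref{eq:V0}) holds in case (c) as well, and the choice of $K_0$ gives $V_0\le2\Norm{z_0-z^*}^2+\eta\eps/2$. We apply Jensen's inequality and Lemma~\ref{lem:mono}, and then sum Lemma~\ref{lem:main} using $\Norm{\bar z_{t+1/2}-z^*}\le D$:
\begin{align*}
\BE[f(\hat x,y^*)-f(x^*,\hat y)]
&\le\frac1T\sum_{t=0}^{T-1}\BE\inner{g(\bar z_{t+1/2})}{\bar z_{t+1/2}-z^*}\\
&\le\frac{V_0}{2\eta T}+\frac{LD^2}{2\kappa}
\le\frac{6\sqrt nL\Norm{z_0-z^*}^2}T+\frac\eps{4T}+\frac\eps4\le\eps.
\end{align*}
The costs are again $n+(2+pn)T$ expected SFO calls per agent and $K_0+4KT$ communication rounds.
\end{proof}

\end{document}
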